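# Imitation Learning with Logarithmically Many Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SMILe algorithm of Ross and Bagnell reduces imitation learning over $T$ steps to $O(T^2\log^{3/2}T)$ classification problems. Its regret bound involves a policy disadvantage that one hopes is small when the expert can recover from mistakes. We show that this hope can fail: even if the expert recovers in two steps, classification error $\epsilon$ can lead to regret of order $T^{3/2}\epsilon$. We propose to mix policies over stretches of time instead of single steps. If the expert recovers in $\tau$ steps, then $N$ calls to an arbitrary classification algorithm give regret $O(N\tau T(T/\tau)^{1/N}\epsilon)$. In particular, $O(\log T)$ calls give regret $O(\tau T\epsilon\log T)$. No stability is required of the learned policies, and no online learner is needed. We also prove that the exponent $1+1/N$ of the horizon is optimal among black-box reductions.

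## 1 INTRODUCTION

A classifier that imitates an expert controls its own future inputs, and one mistake can take it to states on which it was never trained. An error rate of $\epsilon$ on the expert's states may therefore cost $T^2\epsilon$ over $T$ steps. Ross and Bagnell (2010) gave two interactive remedies. Forward training learns one classifier per time step. SMILe, which builds on CPI (Kakade 2002) and SEARN (Daumé 2009), gradually replaces the expert by a stochastic mixture of classifiers. Their main result, Theorem 4.1, states that after $N=2T^2(\ln T)^{3/2}$ iterations the expected cost $J$ of this mixture satisfies

$$J(\tilde\pi^N)\le J(\pi^*)+O\big(T(\tilde{\mathbb A}_1+\tilde\epsilon)+1\big).\tag{1}$$

Here $\pi^*$ is the expert, $\tilde\epsilon$ is an average classification error, and $\tilde{\mathbb A}_1$ is the average extra cost of executing a new classifier once, in place of the expert, within the current mixture. The number of iterations is large, and $\tilde{\mathbb A}_1$ depends on the learned policies, so it is not known in advance. Ross and Bagnell name mixing and recovery behavior as reasons for it to be small, and they report classes of problems where it is $O(\epsilon\log T)$.

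Later work replaced $\tilde{\mathbb A}_1$ by a property of the expert. Suppose one wrong action raises the expert's cost-to-go by at most $u$. Then forward training has regret $uT\epsilon$. DAgger attains $uT\epsilon+O(1)$ with a stationary policy in $\tilde O(uT)$ iterations, where $\epsilon$ is now the best value in hindsight of a strongly convex surrogate loss (Ross 2011). DAgger and its successors rely on no-regret online learning. This takes convexity (Yan 2021), a separator set (Li 2022) or a covering distribution (Li 2024), and their iteration bounds are polynomial in the inverse of the target excess error. The value-based method of Viano (2026) trains in $T$ stages. Supervised learning can be statistically optimal when the policy class contains the expert (Foster 2024), but errors compound again when it does not (Rohatgi 2025).

We return to reductions that use classification alone. We study them under the conditions that Ross (2010, 2011) offer to explain a small $u$: within $\tau$ steps, the expert forgets a disturbance or reaches a known state. Earlier uses of expert stability call a reinforcement learning solver (Ciosek 2022) or constrain the learned policies to be stable too (Tu 2022). We need neither.

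The idea is to arrange the classifiers in a hierarchy. Each is trained to repair the mistakes of those before it, and each is executed half as often as its predecessor. Once chosen, it keeps control long enough to finish a repair. The table compares the resulting guarantees for an expert that mixes in $\tau$ steps, for which $u=O(\tau)$.

| Method | Iterations | Regret |
|---|---|---|
| Supervised learning | $1$ | $T^2\epsilon$ |
| SMILe | $2T^2(\ln T)^{3/2}$ | bound (1); can be $\Omega(T^{2-1/\tau}\epsilon)$ by Theorem 5.2 |
| Forward training | $T$ | $O(\tau T\epsilon)$ |
| DAgger (no-regret learner) | $\tilde O(\tau T)$ | $O(\tau T\epsilon+1)$ |
| **Theorem 3.1(a)**, any $k$ | $k\lceil T/\tau\rceil^{1/k}$ | $O(k\tau T\epsilon)$ |
| **Theorem 4.1** | $O(\log T)$ | $O(\tau T\epsilon\log T)$ |
| **Theorem 4.1**, any $N$ | $N$ | $O(N\tau T(T/\tau)^{1/N}\epsilon)$ |

We first analyze a general way of sharing time among classifiers, which contains forward training as a special case. We then derive our main algorithm, a variant of SMILe that needs no clock and remembers only which classifier is in control. Three lower bounds follow. They show that its dependence on the horizon is optimal, that its memory cannot be removed, and that a small $u$ alone does not allow a sublinear number of iterations. All proofs are in the Supplementary Material.

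## 2 PRELIMINARIES

The system has countable state and action sets, an initial distribution, time-homogeneous Markov dynamics, and costs $C(s,a)\in[0,1]$ that the learner does not observe. The horizon is $T\ge2$ and the expert $\pi^*$ is deterministic. For a policy $\pi$, let $d^t_\pi$ be the distribution of the state $s_t$ at step $t$, and let $J(\pi)$ be the expected $T$-step cost. The *regret* of $\pi$ is $J(\pi)-J(\pi^*)$.

A classifier $h$ is any map from states to actions. Its *error* under a distribution is the probability that $h(s)\ne\pi^*(s)$. It may use only some features of the state, so partial observation is allowed.

### 2.1 THE RECOVERY TIME OF THE EXPERT

Call two states *related* if both can be reached from the same initial state by some choices of actions. Call them *concurrent* if this can be done in the same number of steps.

**Definition 2.1.** *Let $1\le\tau\le T$ be an integer.*

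- *The expert **mixes** in $\tau$ steps if, from any two concurrent states, the state distributions after $\tau$ expert steps are within total variation distance $1/2$.*
- *The expert **returns** in $\tau$ steps if, for any two related states, there is a state that it visits within $\tau$ steps with probability at least $1/2$ from each of them.*

*It **recovers** in $\tau$ steps if it does either.*

An expert whose Markov chain has mixing time $\tau$ mixes in $\tau$ steps. So does the oracle in sequence labeling, when the state holds the example, the position and the last $\tau$ predicted labels. An expert that reaches a goal from anywhere in $k$ expected steps returns in $2k$ steps, even if the system is deterministic or periodic.

Every problem fits the definition with $\tau=T$, once we add a clock and a terminal state. The definition says nothing about other policies, which may stay lost forever after one mistake.

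## 3 SCHEDULED TRAINING ALGORITHM

A *schedule* is a sequence $\sigma_1,\dots,\sigma_T\in\{1,\dots,N\}$, possibly random, that is independent of the system. Given classifiers $h_1,\dots,h_n$, let $\pi^n$ execute $h_{\sigma_t}$ at step $t$ if $\sigma_t\le n$, and the expert otherwise. Thus $\pi^0=\pi^*$, and $\pi^N$ never queries the expert. Each classifier is trained on the steps that it is about to take over.

> **for** $n=1$ **to** $N$ **do**
>
> &emsp;Let $D_n$ be the distribution of $s_t$ under $\pi^{n-1}$, for uniform $t$, conditioned on $\sigma_t=n$.
>
> &emsp;Train $h_n$ on examples $(s,\pi^*(s))$ with $s\sim D_n$.
>
> **end for**
>
> **Return** $\pi^N$

**Algorithm 3.1:** Scheduled training. Indices that never occur are skipped.

Let $\epsilon_n$ be the error of $h_n$ under $D_n$, and let $\epsilon=\max_n\epsilon_n$. Let $m_n$ be the expected number of steps with $\sigma_t=n$.

At such a step, condition on $s_t$ and $\sigma_1,\dots,\sigma_t$. Let $\Delta_t$ be the expected cost-to-go of playing $h_n(s_t)$ minus that of playing $\pi^*(s_t)$, when $\pi^n$ is followed afterwards in both cases. The next lemma is the performance difference argument of Kakade (2002).

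**Lemma 3.1.** *If $\Delta_t\le\rho_n$ whenever $\sigma_t=n$, then $J(\pi^N)\le J(\pi^*)+\sum_{n=1}^Nm_n\rho_n\epsilon_n$.* (Proved in A.1.)

The states here come from the old policy and the cost-to-go from the new one. There is therefore no second-order term to force small updates. It remains to bound $\Delta_t$ without knowing anything about the classifiers, and for this we use the steps that $\pi^n$ still leaves to the expert.

A *repair for step $t$* is a block of $\tau$ consecutive later steps on which the schedule exceeds $\sigma_t$. Let $c(t,t')$ be the largest number of disjoint repairs for step $t$ that end before step $t'$, and put

$$R_t=\sum_{t'=t}^T2^{-c(t,t')}.$$

**Lemma 3.2.** *If the expert mixes in $\tau$ steps, then $\Delta_t\le\mathbb E[R_t\mid\sigma_1,\dots,\sigma_t]$.* (Proved in A.1.)

Forward training is the schedule $\sigma_t=t$, in which every step is followed at once by repairs. This is more than we need, since an index that occurs rarely can afford to wait. We consider three alternatives.

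**Digit schedule.** Fix an integer $k\ge1$. Cut the horizon into $M=\lceil T/\tau\rceil$ blocks of $\tau$ steps, the last possibly shorter, and let $b=\lfloor M^{1/k}\rfloor+1$. Suppose the lowest nonzero base-$b$ digit of $x$ has position $i\ge0$ and value $r$. Then block $x$ gets index $i(b-1)+r$. For $b=2$ the indices are $1,2,1,3,1,2,1,4,\dots$

**Universal schedule.** For $n\ge1$ and $j\ge0$, let $U_{n,j}$ consist of the last $2^j$ steps of each period of length $2^{n+j}(j+1)^2$. Let $\sigma_t$ be the largest $n$ with $t\in\bigcup_jU_{n,j}$, or $1$ if there is none. This schedule depends on neither $\tau$ nor $T$.

**Independent schedule.** Let $N=\lceil\log_2T\rceil$ and draw the $\sigma_t$ independently, with $\Pr(\sigma_t>n)=2^{-n}$ for $n<N$. This is SMILe with learning rate $1/2$, where the last classifier takes all the remaining weight.

The first two borrow patterns from dynamic data structures (Bentley 1980), checkpointing (Griewank 1992) and universal restarts (Luby 1993).

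**Theorem 3.1.** *Suppose the expert mixes in $\tau$ steps.*

*(a) The digit schedule uses at most $k\lceil T/\tau\rceil^{1/k}$ iterations. It returns a deterministic policy with regret at most $14k\tau T\epsilon$.*

*(b) The universal schedule uses at most $\log_2T$ iterations. It returns a deterministic policy with regret at most $16\tau\lceil\log_2(2\tau)\rceil^2\,T\sum_n\epsilon_n$.*

*(c) For $\tau\ge2$, the independent schedule returns a stationary, memoryless policy with regret at most $24\,T^{2-1/\tau}\epsilon$.* (Proved in A.2.)

By (a), regret $O(\tau T\epsilon)$ is possible with $O(T^\delta)$ iterations for every fixed $\delta>0$. Parts (a) and (b) need a clock. Part (c) does not, but its regret is much larger, because independent draws seldom produce a whole repair. The next section removes this conflict.

## 4 PERSISTENT MIXING ALGORITHM

We keep SMILe's geometric weights. Let

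$$\lambda=(T/\tau)^{1/N},\qquad p_n=\lambda^{-n}\ \ (0\le n<N),\qquad p_N=0,\qquad w_n=p_{n-1}-p_n .$$

The only structural change is that the choice of classifier persists, in the manner of an option (Sutton 1999).

> Draw $\sigma$ from $w$.
>
> **at each step do**
>
> &emsp;Execute $h_\sigma(s)$ if $\sigma\le n$, and $\pi^*(s)$ otherwise.
>
> &emsp;With probability $1/(2\tau)$, draw $\sigma$ from $w$ again.

**Algorithm 4.1:** The persistent mixture $\pi^n$. Its classifiers are trained by Algorithm 3.1.

This policy is stationary on the pair $(s,\sigma)$. Call the stretch between two draws a *turn*. The length of a turn is geometric with mean $2\tau$. Under $\pi^n$, each new turn goes to the expert with probability $p_n$.

**Lemma 4.1.** *Consider expert turns from two states. Suppose that either the expert mixes in $\tau$ steps and the states are concurrent, or it returns in $\tau$ steps and they are related. Then the turns can be coupled to end in the same state with probability at least $1/4$. In the first case they can be given equal lengths.* (Proved in A.3.)

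The effect of a mistake thus disappears after $O(1/p_n)$ turns on average, whatever the classifiers do in the meantime. The runs with and without the mistake may reach their common state at different times, as in shift-coupling (Aldous 1993). Because the policy has no clock, such a shift costs no more than its length.

**Lemma 4.2.** *If the expert recovers in $\tau$ steps, then $\Delta_t\le20\tau/p_n$ whenever $\sigma_t=n<N$.* (Proved in A.3.)

Classifier $n$ acts on a fraction $w_n=(\lambda-1)p_n$ of the steps. Its rarity therefore cancels the cost of its mistakes, which gives our main result.

**Theorem 4.1.** *Suppose the expert recovers in $\tau$ steps. For every $N\ge1$, every classification algorithm and every cost function, persistent mixing satisfies*

$$J(\pi^N)\le J(\pi^*)+20\,\tau T\Big(\frac T\tau\Big)^{1/N}\sum_{n=1}^N\epsilon_n .$$

*In particular, $N=\max\{1,\lceil\log_2(T/\tau)\rceil\}$ iterations give $J(\pi^N)\le J(\pi^*)+40\,\tau T\sum_n\epsilon_n$.* (Proved in A.3.)

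Compared with (1), the number of iterations falls from $T^2\log^{3/2}T$ to $\log T$. The unknown disadvantage is replaced by $O(\tau\epsilon\log T)$, and the additive constant disappears. The policy needs $O(\log\log T)$ bits of memory. For constant $\tau$, one, two and three iterations give regret of order $T^2\epsilon$, $T^{3/2}\epsilon$ and $T^{4/3}\epsilon$.

The improvement concerns experts that recover. If $\tau$ is close to $T$ and $\tilde{\mathbb A}_1$ nevertheless turns out small, (1) is the better regret bound.

**Sample Complexity.** If a classifier needs $m$ examples, we use $O(m\log T)$ in total. SMILe uses $O(mT)$ even with sample reuse. The rarity of late indices is no obstacle to sampling. The schedule is a stationary reversible chain, so we can pick $t$, set $\sigma_t=n$, generate the earlier indices backwards, and run one episode to obtain a draw from $D_n$. The expert labels only states in which it is in control, a practical advantage stressed by Kelly (2019).

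**Choice of Parameters.** Any upper bound on the recovery time can serve as $\tau$. If none is known and the expert mixes, Theorem 3.1(b) applies.

## 5 LOWER BOUNDS

We consider policies that see a state only through the actions recommended there. They may use randomness, a clock and unlimited memory. A policy is *$n$-informed* if it sees the outputs of $\pi^*,h_1,\dots,h_n$ along its trajectory. An *output policy* sees those of $h_1,\dots,h_N$.

A *black-box reduction* trains each $h_n$ on a mixture of distributions $d^t_\mu$ with $(n-1)$-informed $\mu$, and returns an output policy. All the methods in the table have this form when run with a classification algorithm.

Call $h_1,\dots,h_N$ *$\epsilon$-accurate* if each $h_n$ has error at most $\epsilon$ under $d^t_\mu$, for every $t\le T$ and every $(n-1)$-informed $\mu$. A base learner that returns such a sequence has error at most $\epsilon$ on every call, however adaptively the reduction chooses its distributions. Below, $\epsilon\in(0,1]$ and $c>0$ is an absolute constant. The action sets are finite but large, with size depending on $T$ and $\epsilon$, and in Theorem 5.1 on $N$.

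**Theorem 5.1.** *Let $N\ge1$ and $\tau\le T/2$. There are a problem whose expert mixes in $\tau$ steps and $N$ $\epsilon$-accurate classifiers such that every output policy has regret at least*

$$c\min\Big\{T,\ \frac{\tau T\epsilon}{N}\Big(\frac T\tau\Big)^{1/N}\Big\}.$$

(Proved in A.4.)

Regret never exceeds $T$, so Theorem 4.1 is optimal up to a constant for each fixed $N$. For constant $\tau$, the two theorems also show that $\Theta(\log T/\log\log T)$ iterations are necessary and sufficient for regret $T\epsilon\cdot\mathrm{polylog}(T)$.

The next result explains why the choice of classifier must persist.

**Theorem 5.2.** *For a large enough action set, fix any $N$ and any rule $F$ that maps $(h_1(s),\dots,h_N(s))$ to a distribution over actions. There are a problem whose expert mixes in $\tau$ steps and $N$ $\epsilon$-accurate classifiers for which $F$ has regret at least $c\min\{T,\,T^{2-1/\tau}\epsilon\}$.* (Proved in A.4.)

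This covers SMILe with any learning rate and any number of iterations. No sharper analysis of (1) could therefore give Theorem 4.1. It also shows that Theorem 3.1(c) attains the best rate of any fixed memoryless rule.

Finally, recovery in cost cannot replace recovery in state.

**Theorem 5.3.** *Let $N\le T/2$. There are a problem with $u=1$ and $N$ $\epsilon$-accurate classifiers such that every output policy has regret at least $c\min\{T,\,T^2\epsilon/N\}$.* (Proved in A.4.)

## 6 CONCLUSION

When the expert recovers from disturbances, imitation learning reduces to logarithmically many classification problems with nearly linear regret. It is enough to run stochastic mixing at a constant learning rate and let each choice persist for about one recovery time. With $N$ iterations, the best exponent of the horizon is exactly $1+1/N$.

Some questions remain. Theorems 4.1 and 5.1 differ by a factor $O(N^2)$, so we do not know whether polylogarithmically many iterations can give regret $O(\tau T\epsilon)$. Our lower bounds use many actions, and small action sets may allow better rates. We have not evaluated the algorithms experimentally.

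## SUPPLEMENTARY MATERIAL

### A.1 GENERAL SCHEDULES

**Proof of Lemma 3.1.** Fix $n$. Let $\mu_t$ follow $\pi^{n-1}$ before step $t$ and $\pi^n$ from step $t$ on, using one schedule throughout. Then $\mu_1=\pi^n$ and $\mu_{T+1}=\pi^{n-1}$. The policies $\mu_t$ and $\mu_{t+1}$ differ only at step $t$, and only on the event

$$E_t=\{\sigma_t=n,\ h_n(s_t)\ne\pi^*(s_t)\}.$$

Summing $J(\mu_t)-J(\mu_{t+1})$ over $t$ gives

$$J(\pi^n)-J(\pi^{n-1})=\sum_{t=1}^T\mathbb E_{\pi^{n-1}}[I(E_t)\Delta_t]\le\rho_n\sum_{t=1}^T\Pr\nolimits_{\pi^{n-1}}(E_t)=\rho_nm_n\epsilon_n .$$

Now sum over $n$. ∎

**Proof of Lemma 3.2.** Fix $s_t$ and the entire schedule, with $\sigma_t=n$. Then $\pi^n$ is a time-dependent Markov policy. Consider the two runs in the definition of $\Delta_t$. For $t'>t$, let $\delta_{t'}$ be the total variation distance between their state distributions at step $t'$.

After step $t$ both runs use the same transition kernels, so $\delta_{t'}$ never increases. During a repair both follow the expert, and all states in the two supports are concurrent. Remove the common part of the two distributions at the start of the repair. Applying Definition 2.1 to pairs of states from the two remainders shows that the repair at least halves the distance. Hence $\delta_{t'}\le2^{-c(t,t')}$.

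The expected costs differ by at most $1$ at step $t$, and by at most $\delta_{t'}$ at each later step $t'$. The total is at most $R_t$. Finally, average over the future of the schedule, which is independent of $s_t$ given $\sigma_1,\dots,\sigma_t$. ∎

### A.2 PROOF OF THEOREM 3.1

Continue each schedule past $T$ by the same rule, which does not change $R_t$. If disjoint repairs end at steps $t+Z_1,\ t+Z_1+Z_2,\dots$, then

$$R_t\le1+\sum_{j\ge1}2^{1-j}Z_j.\tag{2}$$

In each part we combine (2) with Lemmas 3.1 and 3.2.

**(a)** Since $M<b^k$, only positions $i<k$ occur. So there are at most $k(b-1)\le kM^{1/k}$ indices.

Let $t$ lie in a block $x$ with position $i$ and value $r$. The blocks $x+b^i,\dots,x+(b-r)b^i$ have larger indices. So does every $b^{i+1}$-th block after the last of these. We can thus take $Z_1\le\tau b^i+\tau-1$, then $Z_j=\tau b^i$ for $2\le j\le b-r$, and $Z_j=\tau b^{i+1}$ afterwards. By (2),

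$$R_t\le\tau+2\tau b^i+2^{1+r-b}\tau b^{i+1}\le\tau b^i\big(3+2b\,2^{r-b}\big).$$

Take the last expression as $\rho_{i(b-1)+r}$.

At most $M/b^i$ blocks have position $i$, and their values cycle through $1,\dots,b-1$. Within a cycle the numbers $2^{r-b}$ increase and sum to less than $1$. Their average over any initial segment of the sequence is therefore at most $1/(b-1)\le2/b$. Each block has at most $\tau$ steps, so position $i$ contributes at most

$$\tau\cdot\frac M{b^i}\cdot7\tau b^i=7\tau^2M\le14\tau T$$

to $\sum_nm_n\rho_n$. There are $k$ positions.

**(b)** The least element of $U_{n,j}$ is at least $2^n$, so $\sigma_t\le\log_2T$ for $t\le T$. The set $U_{n,j}$ occupies the end of each period, so it has at most $T2^{-n}(j+1)^{-2}$ elements up to $T$. Summing over $j$ gives $m_n\le2T2^{-n}$ for $n\ge2$. The same bound is trivial for $n=1$.

Let $j=\lceil\log_2\tau\rceil$, so that $\tau\le2^j\le2\tau$. Suppose $\sigma_t=n$. Then $t\notin U_{n+1,j}$, and every later stretch of $U_{n+1,j}$ ends with a repair. These stretches have period $P\le2^{n+2}\tau(j+1)^2$. We can take $Z_1\le P-1$ and all later gaps equal to $P$, so $R_t\le2P$. Hence $m_n\rho_n\le16\tau(j+1)^2T$.

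**(c)** Again $m_n\le2T2^{-n}$. For $n<N$, successive blocks of $\tau$ steps after $t$ are repairs independently with probability $2^{-n\tau}$. Thus $\mathbb EZ_j=\tau2^{n\tau}$, and we can take $\rho_n=\min\{T,\,3\tau2^{n\tau}\}$. For $n=N$ this minimum equals $T$, which is also valid.

Split the sum at $x=(T/\tau)^{1/\tau}$. Since $\tau\ge2$,

$$\sum_n2^{-n}\rho_n\le\sum_{2^n\le x}3\tau2^{n(\tau-1)}+\sum_{2^n>x}T2^{-n}\le6\tau x^{\tau-1}+\frac{2T}x=\frac{8T}x .$$

As $\tau^{1/\tau}\le3/2$, we obtain $\sum_nm_n\rho_n\le16T^2/x\le24\,T^{2-1/\tau}$. ∎

### A.3 PERSISTENT MIXING

**Proof of Lemma 4.1.** The length $\Gamma$ of a turn satisfies $\Pr(\Gamma>\tau)=(1-\frac1{2\tau})^\tau\ge\frac12$.

If the expert mixes, give both turns the same length. For each length of at least $\tau$, the distributions of the end states are within distance $1/2$. A maximal coupling then makes the end states agree with probability at least $1/2$.

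If the expert returns, let $g$ be the common target, and let $G(s,\cdot)$ be the distribution of the end state of an expert turn from $s$. From either starting state, with probability at least $1/4$ the expert first visits $g$ after $\kappa\le\tau$ steps and $\Gamma>\kappa$. On this event the remaining length $\Gamma-\kappa$ is again geometric, so the end state has distribution $G(g,\cdot)$. Both end distributions therefore dominate $\frac14G(g,\cdot)$, and a maximal coupling makes the end states agree with probability at least $1/4$.

In both cases, complete the coupling by sampling each turn conditionally on what has already been drawn for it. ∎

**Proof of Lemma 4.2.** Let the two runs in the definition of $\Delta_t$ continue forever, and couple them turn by turn.

Count the rest of the current turn, including step $t$, as the first turn. Its length is geometric with mean $2\tau$, and we give it the same length in both runs. Give each later turn the same index in both runs. If this index is at most $n$, also give it the same length. Otherwise couple the two turns by Lemma 4.1. The lemma applies because the states always remain related, and in the mixing case all lengths agree, so the states remain concurrent.

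Let $Z$ be the number of turns up to and including the first one that ends in a common state. Given the past, each turn after the first does so with probability at least $p_n/4$. Thus $\mathbb EZ\le1+4/p_n\le5/p_n$. After turn $Z$, make the two runs identical. This is possible because both draw a fresh index in the same state, and neither the policy nor the system depends on time.

Let $L$ and $L'$ be the total lengths of the first $Z$ turns in the two runs. Given all earlier turns of both runs, the next turn of each has mean length $2\tau$. So $\mathbb EL=\mathbb EL'=2\tau\,\mathbb EZ$.

Let $c_1,c_2,\dots\in[0,1]$ be the common costs after turn $Z$, and let $W=T-t+1$. Over $W$ steps the first run costs at most $L+\sum_{i\le W-L}c_i$, and the second costs at least $\sum_{i\le W-L'}c_i$. The difference is at most $L+L'$. Therefore $\Delta_t\le4\tau\,\mathbb EZ\le20\tau/p_n$. ∎

**Proof of Theorem 4.1.** Each $\sigma_t$ has distribution $w$, so $m_n=Tw_n$. For $n<N$, Lemma 4.2 lets us take $\rho_n=20\tau/p_n$, which gives

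$$m_n\rho_n=20\tau T\,w_n/p_n=20(\lambda-1)\tau T.$$

For $n=N$, take $\rho_N=T$. Since $\lambda^N=T/\tau$,

$$m_N\rho_N=T^2\lambda^{1-N}=\lambda\tau T.$$

Lemma 3.1 yields the first claim. The stated choice of $N$ makes $\lambda\le2$, which yields the second. ∎

### A.4 LOWER BOUNDS

The three constructions are variants of a combination lock and share the following design.

The actions are $0,1,\dots,K$. Each state contains a freshly drawn uniform pair $(y,z)$ of distinct nonzero actions. The expert plays $y$, and we call $z$ the *key*. All other actions have the same effect and cost as $0$.

Each state also has a *level* $\ell\in\{0,\dots,N\}$ and is either *honest* or *deceptive*. Its *proposal* is $y$ if it is honest and $z$ if it is deceptive. Classifier $h_n$ outputs $0$ if $n\le\ell$, and the proposal otherwise. It therefore errs only at deceptive states and at levels $\ell\ge n$.

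The proposals can be generated in advance as an independent uniform sequence, so they reveal nothing about honesty. An output policy *follows* when it plays the proposal at a level below $N$. We use two facts.

1. At levels $\ell\ge n-1$, the classifiers $h_1,\dots,h_{n-1}$ all output $0$. So an $(n-1)$-informed policy ever plays the key at such a level with probability at most $T/(K-1)$. We take $K$ large enough that this is at most $\epsilon/4$.

2. An output policy ever plays $y$ or $z$ without following with probability at most $2T/(K-1)$. Its cost is thus within $2T^2/(K-1)$ of its cost in the *idealized* system, where every action other than following is treated as $0$. For large $K$, a lower bound in the idealized system carries over with its constant halved.

In every construction $J(\pi^*)=0$.

**Proof of Theorem 5.1.** Let $M=\lfloor T/(2\tau)\rfloor$, $\lambda=M^{1/N}$ and $q=\epsilon/(4N)$.

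*Construction.* Each step is either *free* or part of an *incident*, and the first step is free. A free state has level $0$. For $j=1,\dots,N$, it is deceptive of *type $j$* with probability $q\lambda^{1-j}$, and otherwise it is honest. Playing the key at a free state of type $j$ starts an incident of that type, with *depth* $1$. In all other cases the next step is free.

An incident started at step $t$ occupies the steps from $t+1$ on, and its $i$-th *decision* is at step $t+i\tau$. Its other steps are honest, have level $0$, and ignore the action. At a decision the level equals the depth $\ell$, and there are two cases.

- If $\ell<j$, the state is deceptive. The incident ends if $y$ is played or if $i\ge\lambda^{j-1}$. Otherwise it continues, and playing the key raises the depth by one.
- If $\ell=j$, the state is honest, and the incident ends exactly when $y$ is played.

The step after an incident is free. Every step of an incident costs $1$, as does a non-expert action at a free step. All other costs are $0$. From any state, $\tau$ expert steps lead to a fresh free state, so the expert mixes in $\tau$ steps.

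*Accuracy.* A deceptive state must come $i\tau$ steps after a free state of some type $j$, with $0\le i\le\lceil\lambda^{j-1}\rceil$. Under any policy and at any step, its probability is therefore at most

$$\sum_{j=1}^N3\lambda^{j-1}\cdot q\lambda^{1-j}=3\epsilon/4.$$

Reaching level $n$ requires playing the key at level $n-1$. By Fact 1, the classifiers are $\epsilon$-accurate.

*Regret.* Consider an output policy in the idealized system and a step $t\le T/2$. Condition on the trajectory before $t$, on the whole sequence of proposals, and on the policy's random bits. These determine whether step $t$ is free and whether the policy follows there. Suppose both hold. The state still has type $j$ with probability $q\lambda^{1-j}$.

As long as an incident lasts, the policy's observations do not depend on its type. Imagine an incident from step $t$ that never ends, and whose depth rises at each decision where the policy follows. Let $i_\ell$ be the decision at which the policy follows for the $\ell$-th time, or $\infty$ if this does not happen by step $T$. Put $i_0=0$, and note that $i_N=\infty$.

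Let $j\ge1$ be the least index with $i_j\ge\lambda^j$. Then $i_{j-1}<\lambda^{j-1}$, so an incident of type $j$ reaches depth $j$ before it can expire. It continues until decision $i_j$ or the horizon. Since $\lambda^j\le M$ and $t+M\tau\le T$, it costs at least $\tau\lambda^j$. The expected cost of incidents started at step $t$ is therefore at least

$$q\lambda^{1-j}\cdot\tau\lambda^j=q\tau\lambda.$$

Let $f$ be the expected number of free steps $t\le T/2$ at which the policy follows. Incidents are disjoint, so $J\ge q\tau\lambda f$. Every other step costs $1$, so also $J\ge\lfloor T/2\rfloor-f$. Hence

$$J\ge\tfrac12\lfloor T/2\rfloor\min\{1,\,q\tau\lambda\}.$$

Finally, $M\ge T/(4\tau)$ gives $\lambda\ge\frac14(T/\tau)^{1/N}$, and Fact 2 completes the proof. ∎

**Proof of Theorem 5.2.** Let $\beta=\frac12T^{-1/\tau}$. Let $r_\ell$ be the probability that $F$ plays the proposal at level $\ell$, averaged over the uniform proposal. For large $K$ we have $r_N\le1/K\le\beta$.

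If $r_0\le\beta$, make every state honest with level $0$, and charge $1$ for each non-expert action. The classifiers are then perfect, the expert mixes in one step, and the regret is at least $T/2$.

Otherwise choose $\ell\ge1$ with $r_{\ell-1}>\beta\ge r_\ell$. The system starts outside a *trap*. Each state outside is independently deceptive with level $\ell-1$ with probability $\epsilon/2$, and is otherwise honest with level $0$. These states cost nothing. Playing the key at a deceptive state leads into the trap. Trap states are honest, have level $\ell$ and cost $1$. The trap is left after $\tau$ consecutive expert actions, so the expert mixes in $\tau$ steps.

Classifier $h_n$ errs in the trap only if $n\le\ell$. In that case, by Fact 1, an $(n-1)$-informed policy enters the trap with probability at most $\epsilon/4$. The classifiers are thus $\epsilon$-accurate.

Under $F$, each step outside leads into the trap with probability at least $\epsilon\beta/2$. A union bound shows that the policy then leaves within $T$ steps with probability at most $T\beta^\tau\le1/2$. Its regret is at least

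$$\frac T4\Big(1-(1-\epsilon\beta/2)^{\lfloor T/2\rfloor}\Big)\ge c\min\{T,\ T^{2-1/\tau}\epsilon\}.\qquad∎$$

**Proof of Theorem 5.3.** Charge $1$ for each non-expert action, so that $u=1$. Let $\theta=2N/T$ and $p=\min\{1,\epsilon/(2\theta)\}$.

With probability $p$ the episode is *active*, and each of its states is independently deceptive with probability $\theta$. In other episodes all states are honest. The level starts at $0$. It rises by one, up to $N$, whenever the key is played at a deceptive state. At any step the state is deceptive with probability $p\theta\le\epsilon/2$, so Fact 1 shows that the classifiers are $\epsilon$-accurate.

Consider an active episode of the idealized system. Each time the policy follows, the level rises with conditional probability $\theta$. The level rises at most $N$ times, so the policy follows at most $N/\theta=T/2$ times in expectation. Every other step costs $1$. Hence

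$$J\ge\frac{pT}2=\min\Big\{\frac T2,\ \frac{T^2\epsilon}{8N}\Big\},$$

and Fact 2 completes the proof. ∎
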